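\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{example*}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\top}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}

\begin{document}

\title{\bf Exact Interval Prediction of Finite Order Requires Monotonicity for Polytopic LPV Systems with Inputs in Every State Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact prediction of the range of a linear output is studied for linear parameter-varying systems. The state matrix varies arbitrarily fast in a polytope, the disturbances have time-varying bounds, and a known input may act on every state equation. It is proved that some finite-dimensional predictor, possibly nonlinear and time-varying, is exact if and only if the system and its output are monotone for a cone order in which the admissible velocities at each state have a greatest element. In this case an explicit piecewise linear predictor is exact and inherits the stability of the system. Otherwise the least worst-case overestimation of predictors of order $N$ decays at most polynomially in $N$, and no faster than $N^{-2}$ for generic systems with at least two states and two vertices. The rate $N^{-1}$ is attained for every robustly exponentially stable system, if the cost of the output map is disregarded. A converse of the Kamke--M\"uller theorem is also obtained, for smooth Lipschitz systems with an irreducible family of Jacobians and a disturbance in each equation. For a vehicle keeping its lane at a known constant speed, the criterion becomes a sharp threshold on the uncertain gains.
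\end{abstract}

\section{Introduction}

An interval predictor is a dynamical system that turns bounds on the uncertainty of a plant into bounds on its future behaviour. A motion planner treats the whole predicted interval as occupied, so every overestimation rules out safe manoeuvres. Leurent, Efimov, Ra\"issi and Perruquetti \cite{LERP} showed that direct interval arithmetic can diverge even for a stable scalar linear parameter-varying (LPV) system. They proposed a piecewise linear predictor for polytopic systems with a Metzler centre, which was later used in robust adaptive planning \cite{LEM}. Its intervals are guaranteed, but in general they are wider than the true range.

Nearly all designs of this kind rely on monotone systems \cite{Smith,AS,ER}, often after a constant, time-varying or redundant change of coordinates \cite{REZ,MB,HC}. Several sufficient conditions for tightness are known. The bounds are exact for monotone systems \cite{AS} and, when the parameters are constant, for systems with sign-stable sensitivities \cite{MCA}. The best bounds among mixed-monotone embeddings of order $2n$ were found in \cite{ADC}. The closest work to the present one is that of Bako and Andrieu \cite{BA}, who derived the tightest interval estimator of a linear system with known matrices and observed that it is infinite-dimensional in general. These results do not tell whether monotonicity is only a convenient tool, or whether a predictor of higher order and of an entirely different structure could be exact without it. In stochastic estimation the corresponding question is the existence of finite-dimensional filters \cite{CM}.

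This paper answers the question for polytopic LPV systems with arbitrarily fast parameters and a known input in every state equation. The competing predictors are arbitrary locally Lipschitz differential equations with arbitrary output maps. An exact one exists if and only if the system is monotone for some cone order and has a greatest admissible velocity at each state (Theorems \ref{thm:exact} and \ref{thm:main}). In all other cases, raising the order can reduce the overestimation only at a polynomial rate (Theorems \ref{thm:main} and \ref{thm:generic}), and such a rate is attainable under robust exponential stability (Theorem \ref{thm:upper}). Suppose in addition that the whole state is predicted, every equation has its own disturbance, and the state matrices have no common nontrivial invariant subspace. Then the cone can be taken to be an orthant, so the Metzler property is necessary up to the signs of the coordinates. The same holds for smooth, globally Lipschitz nonlinear systems (Theorem \ref{thm:full}). The results are applied to the lateral vehicle model of \cite{LERP}.

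The main difficulty lies in necessity. A lower bound has to be proved using the known inputs alone, whereas the parameter trajectory that attains the exact bound is selected by an optimal control problem. We construct inputs that force this selection, and show that either they reveal infinitely many independent features of the past or an invariant order exists. Three classical ideas are borrowed: antipodal points from the theory of nonlinear widths \cite{DHM}, extremal aiming from differential games \cite{KS}, and a linear filter bank followed by a static map \cite{BC}.

\section{Preliminaries}

The Euclidean norm is $|\cdot|$, the supremum norm of a signal is $\|\cdot\|$, and $e_1,\dots,e_n$ is the standard basis of $\R^n$. Inequalities, maxima and minima of vectors and matrices are elementwise, with $a^+=\max\{a,0\}$ and $a^-=a^+-a$. The support function of a polytope $D$ is $\sigma_D(p)=\max_{v\in D}p\tr v$. The letter $C$ denotes positive constants that may change from line to line.

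\subsection{Monotone systems}

A matrix $A$ is Metzler if its off-diagonal entries are nonnegative or, equivalently, if $e^{tA}\ge0$ for all $t\ge0$. The Kamke--M\"uller theorem states that the solutions of $\dot x=f(x)+d(t)$ are nondecreasing in $x(0)$ and $d$ whenever all the Jacobians $Df(x)$, $x\in\R^n$, are Metzler \cite{Smith,AS}. A closed convex cone $\K$ is \emph{proper} if it has nonempty interior and $\K\cap-\K=\{0\}$. A family of matrices is \emph{irreducible} if its only common invariant subspaces are $\{0\}$ and $\R^n$.

\begin{lem}[Perron--Frobenius \cite{BP}]\label{lem:PF}
Let $\K$ be a proper cone and let the matrix $Q$ map $\K\setminus\{0\}$ into the interior of $\K$. Then the spectral radius of $Q$ is a simple eigenvalue, and it has a left eigenvector $\ell$ with $\ell\tr x>0$ on $\K\setminus\{0\}$.
\end{lem}

\subsection{Approximation}

Let $S_N=\{\alpha\in\R^{N+1}:\max_l|\alpha_l|=1\}$.

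\begin{lem}[Borsuk--Ulam \cite{Mat}]\label{lem:BU}
Every continuous map from $S_N$ to $\R^N$ takes the same value at some pair $\alpha,-\alpha$.
\end{lem}

\begin{lem}[Jackson \cite{DL}]\label{lem:J}
A function on $[0,1]$ with Lipschitz constant $1$ is uniformly within $C/L$ of a polynomial of degree less than $L$, where $C$ is an absolute constant.
\end{lem}

\section{Problem statement}

We study the system
\begin{equation}\label{eq:sys}
\dot x(t)=A(\theta(t))x(t)+u(t)+Bd(t),\qquad y(t)=c\tr x(t),
\end{equation}
with state $x(t)\in\R^n$, unmeasured parameter $\theta(t)\in\Pi$, known input $u(t)$ and disturbance $d(t)\in\R^m$. The columns of $B$ are $B_1,\dots,B_m$, and $c\ne0$. Several outputs can be treated one at a time. We abbreviate $A(\theta(t))$ to $A(t)$.

\begin{assumption}\label{ass:1}
The set $A(\Pi)$ is a polytope $\A=\operatorname{conv}\{A_1,\dots,A_M\}$, and every measurable function $A(\cdot)$ with values in $\A$ is admissible.
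\end{assumption}

\begin{assumption}\label{ass:2}
The \emph{data} consist of a box $X_0=[\ul x_0,\ol x_0]$ containing $x(0)$ and a bounded measurable signal $w=(u,\ul d,\ol d)$ with $\ul d\le d\le\ol d$. All such data may occur. In particular, $u(t)$ may be any vector of $\R^n$.
\end{assumption}

These assumptions are in force in every statement about \eqref{eq:sys}. The matrix $B$ is arbitrary and may be zero. If $\operatorname{rank}B=n$, then $u$ can be absorbed into the bounds on $d$, and \eqref{eq:sys} is the model of \cite{LERP}.

\subsection{The goal}

Let $\ul Y(t)$ and $\ol Y(t)$ be the least and the greatest values of $y(t)$ compatible with the data. A \emph{predictor of order $N$} is a system
\begin{equation}\label{eq:pred}
\dot\xi=F(t,\xi,w(t)),\qquad \xi(0)=F_0(\ul x_0,\ol x_0)\in\R^N,\qquad(\ul y,\ol y)=G(t,\xi),
\end{equation}
whose solutions exist for all $t\ge0$ and satisfy $\ul y\le\ul Y\le\ol Y\le\ol y$ for all data. Here $F$ is continuous and locally Lipschitz in $(\xi,w)$. Nothing is assumed about $F_0$ and $G$. The predictor is \emph{exact} if $\ul y=\ul Y$ and $\ol y=\ol Y$ for all data. Its \emph{error} is the supremum of
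\[
\max\{\ol y(t)-\ol Y(t),\ \ul Y(t)-\ul y(t)\}
\]
over $t\ge0$ and over the data with all entries in $[-1,1]$. Let $E_N$ be the infimum of the errors of predictors of order $N$. The goal is to determine when an exact predictor exists, and how fast $E_N$ can decay when it does not.

\subsection{A motivating example}

\begin{example*}
Connect two copies of the scalar example of \cite{LERP} in series:
\begin{equation}\label{eq:ex}
\dot x_1=-\theta_1x_1+x_2+u_1,\qquad\dot x_2=-\theta_2x_2+u_2,\qquad y=x_1,
\end{equation}
with $\theta_1,\theta_2\in[\frac12,\frac32]$. If the two rates vary independently, the exact upper bound is the component $\ol x_1$ of the solution of
\[
\dot{\ol x}_1=-\ol x_1+\tfrac12|\ol x_1|+\ol x_2+u_1,\qquad\dot{\ol x}_2=-\ol x_2+\tfrac12|\ol x_2|+u_2,\qquad\ol x(0)=\ol x_0 .
\]
Suppose now that $\theta_1(t)=\theta_2(t)$. The system is still stable and cooperative, and one might hope to use this extra knowledge by adding a few states. We shall see that no finite number of states is enough.
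\end{example*}

\section{Interval predictor design}

An \emph{adjoint trajectory} is a solution of
\begin{equation}\label{eq:adj}
p'(\tau)=A(\tau)\tr p(\tau),\qquad A(\tau)\in\A,
\end{equation}
with $p(0)=c$. The variable $\tau$ runs backwards from the time of observation. Let $\PP$ be the set of all points of all adjoint trajectories. It consists of the vectors $\Phi\tr c$, where $\Phi$ ranges over the transition matrices of $\dot x=A(t)x$. By the standard relaxation argument, each $\Phi$ is a limit of finite products of matrices $e^{tA_i}$, $t\ge0$. Variation of constants gives
\begin{equation}\label{eq:Y}
\ol Y(t)=\max_{p}\Big\{\sigma_{X_0}(p(t))+\int_0^tk_p(\tau)\tr w(t-\tau)\,d\tau\Big\},\qquad k_p=\big(p,\,-(B\tr p)^-,\,(B\tr p)^+\big).
\end{equation}
The maximum is over adjoint trajectories and is attained because $\A$ is convex and compact. Replacing $c$ by $-c$ gives $-\ul Y$. Both bounds are positively homogeneous in the data.

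\begin{defn}
The output $y$ is \emph{ordered} if there is a closed convex cone $\K\subset\R^n$, not necessarily proper or polyhedral, such that
\begin{itemize}
\item[(O1)] $e^{tA_i}\K\subset\K$ for all $i$ and $t\ge0$, and $c\tr x\ge0$ on $\K$;
\item[(O2)] every $B_j$ belongs to $\K\cup-\K$;
\item[(O3)] for every $z\in\R^n$ there is an $i$ such that $A_iz-A_jz\in\K$ for all $j$.
\end{itemize}
\end{defn}

Conditions (O1) and (O2) express input--output monotonicity in the sense of \cite{AS}, for the preorder defined by $\K$. Condition (O3) asks for a greatest velocity, whose index may depend on the state. For the positive orthant it holds, for instance, when the rows of $A$ vary independently, as in \cite{BN}.

Call the segments $[-B_j,B_j]$ and the sets $\A z=\operatorname{conv}\{A_1z,\dots,A_Mz\}$, $z\in\R^n$, \emph{test polytopes}.

\begin{lem}\label{lem:ord}
The output is ordered if and only if every test polytope $D$ contains a point $v$ with $\sigma_D(p)=p\tr v$ for all $p\in\PP$. In that case one can take $\K=\PP^*=\{x:p\tr x\ge0\ \forall p\in\PP\}$.
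\end{lem}

\begin{proof}
The cone $\PP^*$ satisfies (O1), since $e^{tA_i\tr}\PP\subset\PP$ and $c\in\PP$. Any cone satisfying (O1) is invariant under all transition matrices, so it is contained in $\PP^*$. Hence the output is ordered exactly when $\PP^*$ satisfies (O2) and (O3), which is the stated condition.
\end{proof}

Let the rows of $H$ be the transposes of vectors of $\PP$ that form a basis of its span, the first row being $c\tr$. This span is invariant under each $A_i\tr$, so $HA_i=\tilde A_iH$ for some square matrices $\tilde A_i$.

\begin{thm}\label{thm:exact}
Let the output be ordered. For each vertex $x_0$ of $X_0$ solve
\begin{equation}\label{eq:exact}
\begin{aligned}
\dot{\ul\xi}&=\min_i\tilde A_i\ul\xi+Hu+(HB)^+\ul d-(HB)^-\ol d,\\
\dot{\ol\xi}&=\max_i\tilde A_i\ol\xi+Hu+(HB)^+\ol d-(HB)^-\ul d,\qquad\ul\xi(0)=\ol\xi(0)=Hx_0 .
\end{aligned}
\end{equation}
Then $\ul Y=\min_{x_0}\ul\xi_1$ and $\ol Y=\max_{x_0}\ol\xi_1$. This is an exact predictor of order at most $2^{n+1}n$. Order $2n$ suffices if every $e_j$ lies in $\PP^*\cup-\PP^*$, in particular if $B=I_n$. If $\dot x=A(t)x$ is exponentially stable uniformly in $A(\cdot)$, then \eqref{eq:exact} is input-to-state stable with respect to $w$.
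\end{thm}

\begin{proof}
Take $\K=\PP^*$. Put $d^*_j=\ol d_j$ if $B_j\in\K$ and $d_j^*=\ul d_j$ otherwise. By (O2), $(HB)^+\ol d-(HB)^-\ul d=HBd^*$. By (O3), a single index $i(t)$ attains all components of $\max_i\tilde A_i\ol\xi(t)$; we take the least such index, which is measurable. Let $x^*$ solve \eqref{eq:sys} from $x_0$ with the matrix $A_{i(t)}$ and the disturbance $d^*$. Then $Hx^*=\ol\xi$, since both solve the same linear equation. The vector $A_{i(t)}x^*(t)$ has the same image under $H$ as a greatest element of $\A x^*(t)$. Since $\ker H$ is orthogonal to $\PP$, it is itself a greatest element.

Let $x$ be any solution from $x_0$, with matrix $A(\cdot)$, transition matrix $\Phi$ and disturbance $d$. For $P(s)=\Phi(t,s)\tr c\in\PP$ we have
\[
\frac{d}{ds}P\tr(x^*-x)=P\tr(A_{i(s)}-A(s))x^*+P\tr B(d^*-d)\ge0 .
\]
So $c\tr x(t)\le c\tr x^*(t)=\ol\xi_1(t)$, and $x^*$ attains this bound. The output is affine in $x(0)$, so only the vertices of $X_0$ need to be considered. If all $e_j\in\K\cup-\K$, one vertex maximizes $p\tr x_0$ for all $p\in\PP$, and by \eqref{eq:Y} this vertex suffices. The lower bound is treated in the same way, because $\A z=-\A(-z)$ also has a least element. Finally, each solution of \eqref{eq:exact} is the image under $H$ of a solution of \eqref{eq:sys}, which gives the stability claim.
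\end{proof}

\begin{rem}
Let $A(\theta)=A_0+\sum_k\theta_k\Delta_k$ with $|\theta_k|\le1$, and let $\PP$ span $\R^n$, so that $\K=\PP^*$ contains no line. Then (O3) says that the range of each $\Delta_k$ lies in $\K\cup-\K$. This forces $\Delta_k=b_kc_k\tr$ with $b_k\in\K$, and the greatest velocity is $A_0x+\sum_kb_k|c_k\tr x|$. So each parameter must enter with rank at most one.
\end{rem}

Without any order structure, a stable system can still be predicted to any accuracy.

\begin{thm}\label{thm:upper}
Suppose that $|\Phi(t,s)|\le Ce^{-2\kappa(t-s)}$ for all transition matrices and some $\kappa>0$. Then $E_N\le C/N$ for all $N\ge3n+2m+1$. The bound is attained by a predictor that stores $X_0$ and runs the stable filters
\begin{equation}\label{eq:bank}
\dot\xi_0=-\kappa\xi_0+|w|,\qquad\dot\xi_l=-l\kappa\xi_l+w,\quad l=1,\dots,L,
\end{equation}
from zero initial conditions.
\end{thm}

\begin{proof}
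For adjoint trajectories on $[0,\infty)$ we have $|k_p|+|k_p'|\le Ce^{-2\kappa\tau}$ almost everywhere. Hence $e^{\kappa\tau}k_p(\tau)$ is a Lipschitz function of $e^{-\kappa\tau}\in(0,1]$, with a constant independent of $p$. Lemma \ref{lem:J} provides vectors $b_l(p)$ and a constant $C_1$ such that
\[
\Big|k_p(\tau)-\sum_{l=1}^Lb_l(p)e^{-l\kappa\tau}\Big|\le\frac{C_1}{L}e^{-\kappa\tau}.
\]
Define
\[
\ol y=\sup_p\Big\{\sigma_{X_0}(p(t))+\sum_{l=1}^Lb_l(p)\tr\xi_l\Big\}+\frac{C_1}{L}\xi_0 .
\]
By \eqref{eq:Y}, $0\le\ol y-\ol Y\le2C_1\xi_0/L\le2C_1\|w\|/(\kappa L)$. The same filters serve for $-c$. The order is $(n+2m)L+2n+1$.
\end{proof}

Evaluating this output map is an optimization problem. Theorem \ref{thm:upper} therefore concerns the number of states and makes no claim about computing time.

\section{Limits of interval prediction}

The main result is the converse of Theorem \ref{thm:exact}.

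\begin{thm}\label{thm:main}
Under Assumptions \ref{ass:1} and \ref{ass:2}, the following are equivalent:
\begin{itemize}
\item[(i)] there is an exact predictor of finite order;
\item[(ii)] $N^kE_N\to0$ as $N\to\infty$ for every $k$;
\item[(iii)] the output is ordered.
\end{itemize}
If the output is not ordered, there is $c_0>0$ such that $E_N\ge c_0N^{-3n^2-1}$ for all $N\ge1$.
\end{thm}

Theorem \ref{thm:exact} gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is clear. So only the last assertion needs a proof. It uses a bounded time horizon and does not require stability.

\subsection{What a predictor has to remember}

From now on $K=N+1$.

\begin{lem}\label{lem:mem}
Fix $X_0$, a time $\rho>0$ and times $t_1,\dots,t_K\ge\rho$. Let signals $w^{\alpha,l}$ be given for $\alpha\in S_N$ and $l=1,\dots,K$. Suppose that
\begin{itemize}
\item[(a)] on $[0,\rho]$ they do not depend on $l$ and depend continuously on $\alpha$ in the supremum norm;
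\item[(b)] after $\rho$ they do not depend on $\alpha$;
\item[(c)] if $|\alpha_l|=1$, the values $\ol Y(t_l)$ for $w^{\alpha,l}$ and $w^{-\alpha,l}$ differ by at least $\varepsilon$.
\end{itemize}
Then every predictor of order $N$ has $\ol y(t_l)-\ol Y(t_l)\ge\varepsilon$ for one of these signals.
\end{lem}

\begin{proof}
The state $\xi(\rho)$ is a continuous function of $\alpha$, so by Lemma \ref{lem:BU} it agrees at some $\alpha$ and $-\alpha$. Choose $l$ with $|\alpha_l|=1$. The predictor returns the same $\ol y(t_l)$ for both signals, and this number is at least the larger of the two exact bounds.
\end{proof}

Condition (c) will come from translates of a function with a singular point. We say that $g$ has a \emph{kink of order} $r\ge1$ at $T$ if
\begin{equation}\label{eq:kink}
g(T+s)=\pi(s)+\beta(s^+)^r+O(|s|^{r+1}),
\end{equation}
where $\beta>0$ and $\pi$ is a polynomial of degree at most $r$. For small $\rho>0$, $k,l=1,\dots,K$ and $i=0,\dots,r+1$, put
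\begin{equation}\label{eq:nodes}
\begin{gathered}
h=\frac{\rho}{(r+2)K+1},\qquad s_{ki}=\big((k-1)(r+2)+i+1\big)h,\qquad t_l=T+s_{l1},\\
a_{ki}(\alpha)=\frac1K\binom{r+1}{i}\big(1+(-1)^i\alpha_k\big),\qquad\Sigma_l(\alpha)=\sum_{k,i}a_{ki}(\alpha)\,g(t_l-s_{ki}).
\end{gathered}
\end{equation}
The nodes $s_{ki}$ lie in $[h,\rho-h]$. The weights $a_{ki}$ are nonnegative and sum to $2^{r+1}$.

\begin{lem}\label{lem:diff}
If $|\alpha_l|=1$, then $|\Sigma_l(\alpha)-\Sigma_l(-\alpha)|\ge c_1\rho^rK^{-r-1}-C\rho^{r+1}$, where $c_1>0$ and $C$ depend only on $g$.
\end{lem}

\begin{proof}
The difference equals
\[
\frac2K\sum_k\alpha_k\sum_i(-1)^i\binom{r+1}{i}g(T+s_{l1}-s_{ki}).
\]
The remainder in \eqref{eq:kink} contributes $O(\rho^{r+1})$. Each inner sum is a finite difference of order $r+1$, so it annihilates $\pi$. For $k\ne l$ the numbers $s_{l1}-s_{ki}$ all have the same sign, and the term $\beta(s^+)^r$ is annihilated too. For $k=l$ only $i=0$ gives a positive argument, namely $h$. What remains is $2\alpha_l\beta h^r/K$, and $h\ge\rho/((r+3)K)$.
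\end{proof}

\subsection{Parameter trajectories that can be forced}

An \emph{arc} is a solution of \eqref{eq:adj} on a compact interval of positive length with a constant matrix $A_i$. It is \emph{exposed} by $z\in\R^n$ if, for some $\gamma>0$ and throughout that interval,
\begin{equation}\label{eq:exp}
z\tr(A-A_i)\tr p(\tau)\le-\gamma\,|(A-A_i)\tr p(\tau)|\qquad\forall A\in\A .
\end{equation}
By convexity it is enough to check this for $A=A_1,\dots,A_M$. Equivalently, $p(\tau)\tr A_iv=\sigma_{\A v}(p(\tau))$ whenever $|v-z|\le\gamma$.

A \emph{chain} is an adjoint trajectory $p$ on $[0,T]$ made of finitely many exposed arcs. Continue its last arc beyond $T$ with the same matrix. The chain is \emph{kinked} if, for some test polytope $D$, the function $\sigma_D(p(\tau))$ is not analytic at $T$.

\begin{lem}\label{lem:chain}
If the output is not ordered, there is a kinked chain.
\end{lem}

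\begin{proof}
We assume that no chain is kinked and verify the condition of Lemma \ref{lem:ord}.

\emph{Step 1: from any point $p_0$ and for a dense set of vectors $z$, there starts an arc exposed by $z$.} Take $z$ not orthogonal to any nonzero vector of the countable family $(A_j-A_i)\tr(A_i\tr)^kp_0$. Choose $i$ for which the sequence $(z\tr(A_i\tr)^kp_0)_{k\ge1}$ is lexicographically greatest, and let $p(\tau)=e^{\tau A_i\tr}p_0$. Fix $j$. If $(A_j-A_i)\tr p(\tau)$ is not identically zero, let $k\ge0$ be the first index with $\omega=(A_j-A_i)\tr(A_i\tr)^kp_0\ne0$. The vector $(A_j\tr)^lp_0-(A_i\tr)^lp_0$ is zero for $l\le k$ and equals $\omega$ for $l=k+1$. Hence $z\tr\omega<0$. Since $(A_j-A_i)\tr p(\tau)=\tau^k\omega/k!+O(\tau^{k+1})$, inequality \eqref{eq:exp} holds for small $\tau$ and $\gamma$.

\emph{Step 2: the last arc of a chain remains exposed by the same $z$, however far it is continued.} Take a simplex contained in the ball $|v-z|\le\gamma$, with $z$ in its interior. Continue the arc as long as $p(\tau)\tr A_iv=\sigma_{\A v}(p(\tau))$ holds at the $n+1$ vertices $v$ of the simplex. The equality then holds on the whole simplex, so the arc stays exposed by $z$. If there were a last such time, a chain would end there. This chain is not kinked, so both sides of each equality are analytic at that time, and the equalities persist beyond it. This is a contradiction.

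It follows that, for every test polytope $D$, the function $\sigma_D(p(\tau))$ is analytic on the whole open half-line. Being a maximum of finitely many analytic functions $p(\tau)\tr v$, it equals one of them on an interval, and hence everywhere. Thus
\begin{equation}\label{eq:one}
\text{one vertex of $D$ is a maximizer along the whole arc, including its initial point.}
\end{equation}

\emph{Step 3: chains approximate all solutions.} Let $p_0$ be $c$ or the end of a chain, and let $\hat p$ solve \eqref{eq:adj} on $[0,T]$ from $p_0$ with a matrix function $\hat A$. Starting at $p_0$, append exposed arcs of any lengths in $[h/2,h]$ to form a trajectory $p$. At each junction choose the exposing vector $z$ within $h$ of the current value of $e=\hat p-p$. Steps 1 and 2 allow this. On each arc $|e-z|\le Ch$ and $z\tr(\hat A-A_i)\tr p\le0$, so
\[
(|e|^2)'=2e\tr\hat A\tr e+2e\tr(\hat A-A_i)\tr p\le C|e|^2+Ch .
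\]
Therefore $p(T)\to\hat p(T)$ as $h\to0$.

\emph{Step 4: a common maximizer.} Fix a test polytope $D$. Call two vertices $v,v'$ equivalent if $p\tr(v-v')=0$ on $\PP$. Call $p\in\PP$ \emph{regular} if $p\tr(v-v')\ne0$ for all inequivalent pairs.

Let $p_0$ be a regular end of a chain, and let the vertex $v$ be a maximizer at $p_0$. On an exposed arc from $p_0$, the vertex given by \eqref{eq:one} must be equivalent to $v$. So $v$ is a maximizer along this arc. By analyticity, the points of the arc are regular except at isolated times. We can therefore choose the lengths in Step 3 so that every junction is regular. By induction $v$ is a maximizer along the whole approximating trajectory. Letting $h\to0$, we find that $v$ is a maximizer at $\Phi\tr p_0$ for every transition matrix $\Phi$.

Regular points accumulate at $c$. Indeed, for each inequivalent pair, $p\tr(v-v')$ is nonzero at some point $p=e^{\tau_kA_{i_k}\tr}\cdots e^{\tau_1A_{i_1}\tr}c$. Concatenate the index lists of all pairs and regard the durations as variables. Each $p\tr(v-v')$ is then a nonzero analytic function, so their product is nonzero for some arbitrarily small positive durations. Regularity is an open condition in $\PP$, so by Step 3 there are regular ends of chains $p_k\to c$. Passing to a subsequence, we may assume that they have the same maximizer $v$. Then $v$ is a maximizer at each $\Phi\tr p_k$, and in the limit at each $\Phi\tr c$. Thus $\sigma_D(p)=p\tr v$ on $\PP$.
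\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Suppose that the output is not ordered, and let $p^*$ be a kinked chain ending at $T$. Continue its last arc beyond $T$. Let $A^*(\tau)$ and $z(\tau)$ be its piecewise constant matrix and exposing vector, with values $A_*$ and $z_*$ on the continued last arc. All constants below depend only on the system and on this chain.

\emph{Step 1: the kink of least order.} Suppose that $\sigma_D(p^*(\tau))$ is not analytic at $T$. It equals $v\tr p^*(\tau)$ just before $T$ and $\tilde v\tr p^*(\tau)$ just after $T$, for two vertices $v,\tilde v$ of $D$. The difference $(\tilde v-v)\tr p^*$ vanishes at $T$ and is positive just after $T$. By the Cayley--Hamilton theorem its zero has multiplicity $r\le n-1$. So $g=\sigma_D(p^*)$ has a kink of order $r$. Among all such test polytopes we fix one for which $r$ is least.

We claim that, for some $\gamma,\rho_0>0$, all $A\in\A$ and all $\tau\in[0,T+\rho_0]$,
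\begin{equation}\label{eq:almost}
z\tr(A-A^*)\tr p^*\le-\gamma|(A-A^*)\tr p^*|+C\big((\tau-T)^+\big)^r .
\end{equation}
For $\tau\le T$ this is \eqref{eq:exp}. For $\tau>T$ it suffices to consider $A=A_j$ with $(A_j-A_*)\tr p^*(T+s)=s^k\omega+O(|s|^{k+1})$ and $\omega\ne0$. Applying \eqref{eq:exp} for $s<0$ gives $(-1)^kz_*\tr\omega<0$. If $k$ is even, \eqref{eq:exp} persists for small $s>0$ with a smaller $\gamma$. If $k$ is odd, the function $\sigma_{\A z_*}(p^*)-z_*\tr A_*\tr p^*$ vanishes for small $s<0$ and is at least $\frac12s^kz_*\tr\omega>0$ for small $s>0$. So the test polytope $\A z_*$ gives a kink of order at most $k$. By minimality $k\ge r$, and the last term of \eqref{eq:almost} absorbs the other two.

\emph{Step 2: a functional that forces the chain.} Let $\rho\le\rho_0$ be less than half the length of the last arc before $T$, and let $t\in[T,T+\rho]$. For an adjoint trajectory $p$ with matrix $A(\cdot)$ define
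\[
L_t(p)=\int_0^te^{\lambda(t-\tau)}z(\tau)\tr\big(A(\tau)-A^*(\tau)\big)\tr p(\tau)\,d\tau .
\]
Put $\delta=|(A-A^*)\tr p^*|$. Since $(p-p^*)'=A\tr(p-p^*)+(A-A^*)\tr p^*$, we have $|p(\tau)-p^*(\tau)|\le C\int_0^\tau\delta$. By \eqref{eq:almost} and Fubini's theorem,
\[
L_t(p)\le\Big(-\gamma+\frac{C_2}{\lambda}\Big)\int_0^te^{\lambda(t-\tau)}\delta(\tau)\,d\tau+Ce^{\lambda\rho_0}\rho^{r+1},
\]
where $C_2$ does not depend on $\lambda$. Fix $\lambda=2C_2/\gamma$. Then, for some $\mu>0$,
\begin{equation}\label{eq:force}
L_t(p)\le-\mu\max_{[0,t]}|p-p^*|+C\rho^{r+1}.
\end{equation}

\emph{Step 3: an input that realizes this functional.} We use the notation \eqref{eq:nodes}, take $t=t_l$ and $X_0=\{0\}$, and let $0<\eta\le h/2$ be small. Start from the function $e^{\lambda s}z(t-s)$ on $[0,t]$. Modify it by linear interpolation on $[0,\eta]$ and on an interval of length $\eta$ after each jump. This yields a continuous function $\zeta$ with $\zeta(0)=0$, $|\zeta|\le C$ and $|\dot\zeta|\le C/\eta$. Set
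\[
u_0(s)=\dot\zeta(s)-A^*(t-s)\zeta(s).
\]
For $s\le\rho$ we have $z(t-s)=z_*$ and $A^*(t-s)=A_*$, so there $u_0$ does not depend on $l$. Write $P(s)=p(t-s)$, so that $\dot P=-A\tr P$. Integration by parts gives, uniformly in $p$,
\begin{equation}\label{eq:u0}
\int_0^tu_0\tr P\,ds=c\tr\zeta(t)+\int_0^t\zeta\tr(A-A^*)\tr P\,ds=c\tr\zeta(t)+L_t(p)+O(\eta).
\end{equation}

\emph{Step 4: pulses that encode $\alpha$.} Fix $\epsilon_0>0$ so that $2^{r+1}\epsilon_0$ times the Lipschitz constant of $\sigma_D$ is at most $\mu$. To the signal $(u_0,0,0)$ add one pulse on each interval $[s_{ki},s_{ki}+2\eta]$, with weight $a=\epsilon_0a_{ki}(\alpha)$, as follows.
\begin{itemize}
\item If $D=[-B_j,B_j]$, put $\ol d_j=-\ul d_j=a/(2\eta)$ on the interval. The pulse contributes $\frac{a}{2\eta}\int\sigma_D(P)\,ds$ to \eqref{eq:Y}.
\item If $D=\A v$, add $av/\eta^2$ to $u$ on the first half of the interval and $-av/\eta^2$ on the second. After integration by parts the contribution is $a\eta^{-2}\int\Lambda\,P\tr Av\,ds$, where $\Lambda$ is the tent function on the interval with height $\eta$ and area $\eta^2$.
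\end{itemize}
The resulting signals $w^{\alpha,l}$ satisfy (a) and (b) of Lemma \ref{lem:mem}.

In both cases a pulse contributes at most $a\,(\sigma_D(P(s_{ki}))+C\eta)$. So all the pulses together contribute at most $\epsilon_0\Sigma_l(\alpha)+\mu\max|p-p^*|+C\eta$. Adding \eqref{eq:u0} and using \eqref{eq:force}, we obtain
\[
\ol Y(t_l)\le c\tr\zeta(t_l)+\epsilon_0\Sigma_l(\alpha)+C(\rho^{r+1}+\eta).
\]
For a lower bound use the matrix function $A^*$. If $D=\A v$, replace it during each pulse by a vertex of $\A$ maximizing $p^*(t_l-s_{ki})\tr Av$. The pulses have total length $O(K\eta)$. Hence the resulting $p$ satisfies $|p-p^*|=O(K\eta)$ and $L_t(p)=O(K\eta)$, and each pulse contributes $a\,(g(t_l-s_{ki})+O(K\eta))$. Therefore
\begin{equation}\label{eq:value}
\ol Y(t_l)=c\tr\zeta(t_l)+\epsilon_0\Sigma_l(\alpha)+O(\rho^{r+1}+K\eta).
\end{equation}

\emph{Step 5: choice of scales.} Take $\rho=\epsilon_1K^{-r-1}$ and $\eta=\rho^{r+1}/K$. For a small constant $\epsilon_1$ these values meet all the requirements above. By \eqref{eq:value} and Lemma \ref{lem:diff}, if $|\alpha_l|=1$, the exact bounds for $\alpha$ and $-\alpha$ differ by at least
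\[
(\epsilon_0c_1/\epsilon_1-C)\rho^{r+1}\ge\rho^{r+1},
\]
again for small $\epsilon_1$. The signals are bounded by $C/(K\eta^2)$. Divide them by this number and apply Lemma \ref{lem:mem}. By homogeneity,
\[
E_N\ge K\eta^2\rho^{r+1}/C=\epsilon_1^{3(r+1)}K^{-3(r+1)^2-1}/C .
\]
Since $r+1\le n$ and $K\le2N$, the theorem follows. \qed

\begin{rem}
The theorem fails if $\A$ is allowed to be an arbitrary convex set. Consider $\dot x_a=(J-I_2)x_a+\theta x_b+u_a$, $\dot x_b=-x_b+u_b$. Here $x_a\in\R^2$, $J$ is the rotation by a right angle, $\theta$ ranges over the unit disc, and $y$ is the first entry of $x_a$. From a known initial state, $x_a(t)$ fills a disc centred at the solution with $\theta=0$, whose radius obeys $\dot R=-R+|x_b|$. Taking one copy per vertex of $X_0$ gives an exact predictor. However, the maximizing $\theta$ rotates with $p$, so no greatest velocity exists.
\end{rem}

\subsection{Generic systems}

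The exponent in Theorem \ref{thm:main} covers all degenerate cases and has not been optimized. A transversality condition gives a much stronger bound.

\begin{thm}\label{thm:generic}
Let $\Delta=A_1-A_2$ and $\Delta\tr c\ne0$. Suppose that for some $z$ the maximum of $c\tr A_iz$ is attained exactly at $i=1,2$, and that $c\tr A_1\Delta z\ne0$. Then $E_N\ge c_0N^{-2}$ for some $c_0>0$ and all $N\ge1$. If $n,M\ge2$, these hypotheses hold, after renumbering, on an open dense set of tuples $(A_1,\dots,A_M,c)$.
\end{thm}

\begin{proof}
Choose $v$ with $c\tr\Delta v=1$. Fix a small $\epsilon>0$ and then a much smaller $\rho>0$, both independent of $N$. The $O$-constants below do not depend on them. Take $X_0=\{z-\epsilon v\}$ and $\ul d=\ol d=0$. Let $u=(2\epsilon/\rho+\ddot\varphi)v$ on $[0,\rho]$ and $u=0$ afterwards, where $\varphi$ is smooth, has compact support in $(0,\rho)$, and satisfies $\|\ddot\varphi\|\le1$. Let $t\in[\rho,2\rho]$.

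For any admissible $A(\cdot)$ and $s\le t$ we have $P(s)=\Phi(t,s)\tr c=c+O(\rho)$ and $x(s)=z+(2\min\{s/\rho,1\}-1)\epsilon v+O(\rho)$. By the maximum principle, a function $A(\cdot)$ attaining $\ol Y(t)$ maximizes $P\tr Ax$ almost everywhere. So it equals $A_1$ where $S=P\tr\Delta x$ is positive, and $A_2$ where $S$ is negative. Now $S(0)=-\epsilon+O(\rho)$, $\dot S=2\epsilon/\rho+O(1)>0$ on $[0,\rho]$, and $S=\epsilon+O(\rho)$ on $[\rho,t]$. Hence $A(\cdot)$ switches exactly once, from $A_2$ to $A_1$, at a time $q\in(0,\rho)$. Thus
\[
\ol Y(t)=\max_{0\le q\le\rho}\{J(q,t)+R(q,t)\},\qquad R(q,t)=\int_0^\rho\ddot\varphi\,v\tr P\,ds,
\]
where $J(q,t)$ is the output for the switching time $q$ and $\varphi=0$.

We have $\partial_qJ=-c\tr e^{(t-q)A_1}\Delta x(q)$, where $x$ follows the matrix $A_2$ with $\varphi=0$. Therefore
\[
\partial_q^2J=-2\epsilon/\rho+O(1)\le-1,\qquad\partial_t\partial_qJ=-c\tr A_1\Delta z+O(\epsilon)\ne0 .
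\]
So the maximizer $q(t)\in(0,\rho)$ of $J$ is continuous and strictly monotone in $t$. It sweeps an interval $I$ of positive length $|I|$.

The derivative $\dot P$ jumps by $-\Delta\tr P(q)$ at $q$, and $\ddot P$ is bounded elsewhere. Two integrations by parts give $R=-\varphi(q)+O(\rho\|\varphi\|)$. Moreover,
\[
\partial_qR=-c\tr e^{(t-q)A_1}\Delta\int_0^qe^{(q-s)A_2}v\,\ddot\varphi(s)\,ds=O(\|\dot\varphi\|).
\]
Since $J$ is strongly concave in $q$, it follows that
\[
\ol Y(t)=J(q(t),t)-\varphi(q(t))+O(\rho\|\varphi\|+\|\dot\varphi\|^2).
\]
Divide $I$ into $K$ equal parts, with midpoints $s_l=q(t_l)$. Let $\chi$ be a smooth function with compact support in $(-|I|/2,|I|/2)$ and $\chi(0)=\|\chi\|=1$. Put
\[
\varphi(s)=\epsilon_1K^{-2}\sum_l\alpha_l\,\chi(K(s-s_l)).
\]
For a small constant $\epsilon_1$ we have $\|\ddot\varphi\|\le1$, and condition (c) of Lemma \ref{lem:mem} holds with $\varepsilon=\epsilon_1K^{-2}$. The data are bounded independently of $N$, so rescaling them proves the bound.

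For the last claim, consider the tuples with the following properties: the points $A_i\tr c$ are distinct, no three of them are collinear, and for all $i\ne j$ the vectors $(A_i-A_j)\tr c$ and $(A_i-A_j)\tr A_i\tr c$ are linearly independent. These tuples form the complement of a proper algebraic set. The convex hull of the points has an edge, which we label $1,2$. The vectors $z$ exposing exactly this edge form a nonempty relatively open subset of the hyperplane $c\tr\Delta z=0$. On this hyperplane $c\tr A_1\Delta z$ is not identically zero.
\end{proof}

\begin{example*}[continued]
In \eqref{eq:ex} with $\theta_1=\theta_2$, let $A_1$ and $A_2$ correspond to the rates $\frac12$ and $\frac32$. Then $\Delta=I_2$, and $z=e_2$ gives $c\tr A_1z=c\tr A_2z=c\tr A_1\Delta z=1$. By Theorems \ref{thm:upper} and \ref{thm:generic}, the least order needed for a small error $\varepsilon$ lies between constant multiples of $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$. With independent rates, order four gives error zero.
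\end{example*}

\subsection{The whole state and nonlinear systems}

Different outputs may be ordered by different cones. Irreducibility forces them to share an orthant.

\begin{thm}\label{thm:full}
\emph{(a)} In \eqref{eq:sys}, let $B=I_n$ and let the family $A_1,\dots,A_M$ be irreducible. Every coordinate of $x$ has an exact predictor of finite order if and only if, after changing the signs of some coordinates, all the $A_i$ are Metzler and for each $z$ one of the vectors $A_iz$ is elementwise greatest.

\emph{(b)} Let $f:\R^n\to\R^n$ be globally Lipschitz and of class $C^2$, and let the family $\{Df(x):x\in\R^n\}$ be irreducible. Consider $\dot x=f(x)+d(t)$ with arbitrary data $X_0$ and $w=(\ul d,\ol d)$. Every coordinate of $x$ has an exact predictor of finite order if and only if, after changing the signs of some coordinates, all the $Df(x)$ are Metzler.

In both cases, when the condition holds, a single predictor of order $2n$ is exact for the whole state.
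\end{thm}

\begin{proof}
\emph{Sufficiency.} In the new coordinates the upper bound is the solution from $\ol x_0$ of $\dot{\ol x}=\max_iA_i\ol x+u+\ol d$ in case (a), and of $\dot{\ol x}=f(\ol x)+\ol d$ in case (b). It is an admissible trajectory. It dominates all the others, by the comparison in the proof of Theorem \ref{thm:exact} or by the Kamke--M\"uller theorem. The lower bound is symmetric.

\emph{Constant signs give an invariant orthant.} Let $\G$ be the semigroup generated by the matrices $e^{tA_i}$, or by the matrices $e^{tDf(x)}$, with $t\ge0$. It is irreducible. Suppose that no matrix entry takes both strict signs on $\G$. Put
\[
\K_i=\{x:e_i\tr\Phi x\ge0\ \ \forall\Phi\in\G\}.
\]
This cone is invariant and contains $e_j$ or $-e_j$ for each $j$. The invariant subspace $\K_i\cap-\K_i$ does not contain $e_i$, so it is $\{0\}$. Thus $\K_i$ is proper.

Let $Q=\sum_k2^{-k}\Phi_k/|\Phi_k|$ for a dense sequence $\Phi_k$ in $\G$. Take a nonzero $x\in\K_i$ and a nonzero $p$ in the dual cone of $\K_i$. The numbers $p\tr\Phi_kx$ are nonnegative, and they are not all zero because $\G x$ spans $\R^n$. Hence $Qx$ is interior to $\K_i$. Since $Q$ does not depend on $i$, Lemma \ref{lem:PF} gives one vector $\ell$ and signs $\nu_i=\pm1$ such that
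\begin{equation}\label{eq:ell}
\ell\tr x>0\quad\text{on }\nu_i\K_i\setminus\{0\},\qquad i=1,\dots,n .
\end{equation}
So $\ell_j\ne0$ and $\operatorname{sign}(\ell_j)e_j\in\nu_i\K_i$ for all $i,j$. The invariant cone $\mathcal O=\bigcap_i\nu_i\K_i$ therefore contains an orthant. It is also contained in the orthant $\{x:\nu_ix_i\ge0\ \forall i\}$, so it equals that orthant. This is the required Metzler property.

\emph{Necessity in (a).} By Theorem \ref{thm:main} and Lemma \ref{lem:ord}, each $\K_i$ satisfies (O2) and (O3). Condition (O2) says that the entries have constant signs on $\G$, so the preceding argument applies. By (O3), $\A z$ has a greatest element for each of the cones $\nu_i\K_i$. By \eqref{eq:ell} this element is the unique maximizer of $\ell\tr x$ on $\A z$. It is therefore the same for all $i$, and it is greatest for $\mathcal O$.

\emph{Necessity in (b).} Suppose that the entry $(i,j)$ takes both signs on $\G$. It suffices to show that $y=x_i$ has no exact predictor. Consider the trajectories from $c=e_i$ made of finitely many arcs $p'=Df(\bar x)\tr p$, with a fixed point $\bar x$ on each arc. One of them ends with $p_j>0$, and another with $p_j<0$. By analyticity in the durations, some end arbitrarily close to $c$ with $p_j\ne0$. From such a point, follow the sequence of arcs that gave the opposite sign. Perturb their durations in turn so that $p_j\ne0$ at each junction. Then $p_j$ has opposite signs at the two ends of some arc. Discard all later arcs, and let $x_*$ be the point of this arc.

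Replace the piecewise constant path of points $\bar x$ by a Lipschitz path $\zeta(\tau)$ that differs from it only on short intervals before the junctions. If these intervals are short enough, the component $p_j$ of the solution of $p'=Df(\zeta(\tau))\tr p$, $p(0)=c$, still changes sign at some time $T$ inside the last arc. There $\zeta=x_*$ and $p$ is analytic, so $g=|p_j|$ has a kink at $T$, of some order $r$.

Use the notation \eqref{eq:nodes} and take $X_0=\{x_*\}$. Centre the bounds on $d$ at the input that produces the trajectory $x(s)=\zeta(t_l-s)$. For small $\rho$ this input equals $-f(x_*)$ on $[0,\rho]$, for every $l$. Let the bounds have zero radius, except for pulses of length $2\eta$ in channel $j$ as in Step 4 of the proof of Theorem \ref{thm:main}. An admissible deviation $\tilde d$ from the centre has $L_1$ norm $O(\epsilon_0)$. Since $f$ is of class $C^2$, it changes $y(t_l)$ by $\int_0^{t_l}p(t_l-s)\tr\tilde d(s)\,ds+O(\epsilon_0^2)$. Hence
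\[
\ol Y(t_l)=c\tr\zeta(0)+\epsilon_0\big(\Sigma_l(\alpha)+O(\eta+\epsilon_0)\big).
\]
Given $N$, take $\eta=\epsilon_0=\rho^{r+1}/K$ with $\rho$ small enough. By Lemma \ref{lem:diff}, the conditions of Lemma \ref{lem:mem} hold with some $\varepsilon>0$. The proof of that lemma does not use linearity, so no predictor of order $N$ is exact.
\end{proof}

\section{Prediction for a self-driving vehicle}

\subsection{LPV formulation}

We take the linearized lane-keeping model of \cite{LERP} at a known constant speed $v>0$, and add a steering disturbance. With $y$ and $\psi$ the offsets in lateral position and heading,
\begin{equation}\label{eq:car}
\dot y=v\psi+u_1,\qquad\dot\psi=-\theta_2\Big(\frac{\theta_1}{v}y+\psi\Big)+u_2+d .
\end{equation}
The driver's gains $\theta_k(t)\in[\ul\theta_k,\ol\theta_k]$, with $\ul\theta_k>0$, vary arbitrarily in time. The known input $u\in\R^2$ accounts for the motion of the reference and is arbitrary. The state matrices fill a trapezoid, so Assumptions \ref{ass:1} and \ref{ass:2} hold.

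\subsection{Results}

\begin{cor}
For \eqref{eq:car}, the position $y$ has an exact predictor of finite order if and only if
\[
\ul\theta_2\ge4\ol\theta_1 .
\]
In that case order four suffices. The exact upper bound is the component $\ol y$ of the solution of
\[
\dot{\ol y}=v\hat\psi+u_1,\qquad\dot{\hat\psi}=\max_{\theta}\Big\{-\theta_2\Big(\frac{\theta_1}{v}\ol y+\hat\psi\Big)\Big\}+u_2+\ol d,
\]
started at the upper corner of $X_0$, and the lower bound is symmetric. The heading $\psi$ never has an exact predictor of finite order.
\end{cor}

\begin{proof}
All test polytopes are points or segments parallel to $e_2$, and $[-e_2,e_2]$ is one of them. By Lemma \ref{lem:ord} and Theorem \ref{thm:main}, an exact predictor exists precisely when $p_2$ keeps one sign on $\PP$. The adjoint equations are
\[
p_1'=-\theta_1\theta_2p_2/v,\qquad p_2'=vp_1-\theta_2p_2 .
\]
Let $c=e_1$. If $\ul\theta_2<4\ol\theta_1$, the constant gains $(\ol\theta_1,\ul\theta_2)$ give nonreal eigenvalues, and $p_2$ oscillates. Otherwise put $k=2\ol\theta_1$ and $q=vp_1-kp_2$. Then
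\[
q'=-kq+\big(\theta_2(k-\theta_1)-k^2\big)p_2,\qquad p_2'=q+(k-\theta_2)p_2 .
\]
This system is cooperative, because $\theta_2(k-\theta_1)-k^2\ge\ol\theta_1(\ul\theta_2-4\ol\theta_1)\ge0$. It starts at $(v,0)$, so $q$, $p_2$ and $p_1$ stay nonnegative. Thus $e_1,e_2\in\PP^*$, and the stated equations describe the trajectory $x^*$ in the proof of Theorem \ref{thm:exact}.

Now let $c=e_2$ and take any constant gains. The matrix is Hurwitz, so $p_1(0)=p_1(\infty)=0$ and hence $\int_0^\infty p_2=0$. Since $p_2(0)=1$, the function $p_2$ changes sign.
\end{proof}

The state matrix of \eqref{eq:car} is not Metzler for any choice of signs, and $\hat\psi$ is not a bound on the heading. Above the threshold, the lateral range needed for collision avoidance is nevertheless obtained exactly with four states. Below it, no change of coordinates or finite increase of the order removes the overestimation.

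\section{Conclusion}

For polytopic LPV systems with arbitrarily fast parameters and a known input in every state equation, an exact interval predictor of finite order exists precisely when the output is ordered. It can then be taken piecewise linear, and it is as stable as the plant. In all other cases the best error decays at most polynomially in the order. For generic robustly exponentially stable systems with $n,M\ge2$, it lies between constant multiples of $N^{-2}$ and $N^{-1}$. The exact exponent is not determined here. Neither is the classification when the inputs act only on a proper subspace, or when the rate of the parameters is bounded.

\end{document}
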